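# Well-Chosen Marks Save Layers: The Exact Depth at Which Node Marking Separates Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Message-passing neural networks cannot distinguish regular graphs of the same size and degree, but marking a few nodes removes this obstacle. Kong et al. proved that, for two random $r$-regular graphs on $n$ nodes, some marking of the first has an embedding that no marking of the second can match. Their proof uses slightly more than $\frac12\log_{r-1}n$ layers, and to our knowledge no smaller constant was known. We determine the depth that their theorem needs. For fixed $r\ge3$ and a fixed number $k$ of marks, it holds if and only if the depth exceeds $\frac1{2k+2}\log_{r-1}n$ by an amount tending to infinity. One well-chosen mark therefore halves the depth, and $k$ marks divide it by $k+1$. The marks can be computed from the first graph alone in time $n^{2+o(1)}$, while random marks give no saving. The same leading term holds for all $r=o(\log n/\log\log n)$, and the saving can disappear once $r$ exceeds every power of $\log n$.

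## 1 Introduction

A message-passing neural network (MPNN) is at most as expressive as the 1-dimensional Weisfeiler–Lehman test (1-WL) [15]. Subgraph GNNs go beyond this limit by running an MPNN on many copies of a graph, each with a different tuple of marked nodes. To avoid enumerating these copies, Kong et al. [7] proposed MAG-GNN, which searches for a few informative tuples.

Their main theorem supports this design. Let $G_1,G_2$ be independent uniform $r$-regular graphs on $n$ nodes, with $3\le r<\sqrt{2\log n}$. Then, with probability $1-o(1)$, some marked copy of $G_1$ has an embedding different from that of every marked copy of $G_2$ [7, Theorem 1]. The proof marks an arbitrary node and uses $(\frac12+\epsilon)\log_{r-1}n$ layers. It thus leaves open what is gained by searching for the marks.

We show that the gain is a factor of $k+1$ in depth. Write $L=\log_{r-1}n$.

- A suitable $k$-tuple works at depth $(1+o(1))L/(2k+2)$, in a degree range that contains the range of [7] (Theorem 1).
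- This depth is optimal. For fixed degree, the upper and lower bounds give a necessary and sufficient condition (Theorem 2).
- A random $k$-tuple still needs depth at least $L/2-O(1)$ (Proposition 1).
- For some sequences of larger degrees, even the best tuple needs depth $(\frac12-o(1))L$ (Theorem 3).

All proofs are in Appendix A.

## 2 Preliminaries

Throughout, $G_1,G_2$ are independent uniform simple $r$-regular graphs on $[n]$, where $r\ge3$ and $rn$ is even. We put
$$q=r-1,\qquad L=\log_q n .$$
The order $k\ge1$ is fixed, while $r$ and the depth $T\ge1$ may depend on $n$. An event holds *with high probability* (w.h.p.) if its probability tends to one.

**Marked embeddings.** For a tuple $\mathbf v=(v_1,\dots,v_k)\in V(G)^k$, whose entries we call *marks*, define
$$c_0(u)=\{i:v_i=u\},\qquad c_{t+1}(u)=\big(c_t(u),\{\!\{c_t(u'):u'\sim u\}\!\}\big),$$
$$f_T(G,\mathbf v)=\{\!\{c_T(u):u\in V(G)\}\!\}.$$
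The pooled output of any $T$-layer MPNN on the marked graph is a function of $f_T$. With injective layers and injective pooling, as assumed in [7], it is equivalent to $f_T$ [15].

A tuple $\mathbf v$ of $G_1$ is **discriminative at depth $T$** if
$$f_T(G_1,\mathbf v)\ne f_T(G_2,\mathbf w)\quad\text{for all }\mathbf w\in V(G_2)^k .$$
This is the property in [7, Theorem 1]. It is preserved when $T$ increases.

**Views and links.** The *view* $N_T(\mathbf v)$ is the marked graph formed by the marks and all edges having an endpoint within distance $T-1$ of a mark. A walk is *non-backtracking* if it never immediately reverses an edge. An *oriented link* is a non-backtracking walk of length between $1$ and $2T$ from a mark to a mark, possibly the same one. A *link* is such a walk up to reversal.

## 3 Motivation

A small view around random marks is a union of disjoint trees, and $G_2$ contains the same view. Adding more random marks does not help.

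**Proposition 1.** *Let $r=n^{o(1)}$ and $T\le L/2$. A uniformly random $k$-tuple is discriminative at depth $T$ with probability $O(q^{2T}/n)$.*

To go below $L/2$, the marks must sit on something unusual. The expected number of embeddings of a connected graph with $D$ edges and two independent cycles is of order $q^D/n$. For $D$ slightly below $L$, each such graph is unlikely to occur. There are many of them, however, so one will occur in $G_1$, and that particular one will probably be absent from $G_2$.

A depth-$T$ network detects links of length up to $2T$, and $k$ marks joined by $k+1$ links can form two independent cycles. This suggests the threshold $2T(k+1)=L$.

Two points need proof. The embedding does not determine the view, so we must exclude imitations of the pattern in $G_2$. For the lower bound, we must reproduce all views of $G_1$ in $G_2$ simultaneously.

## 4 Marking a rare pattern

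**Parameters.** Given $T$, set
$$T_0=\min\Big\{T,\Big\lceil\frac{L+\sqrt{qL}}{2k+2}\Big\rceil\Big\},\qquad x=(2k+2)T_0-L,$$
$$D=\big\lfloor L-\tfrac12\log_q(x/q)\big\rfloor,\qquad s=(2k+2)T_0-D .$$

**Patterns.** For an integer $0\le i<s/2$, the pattern $H_i$ has distinct marks $z_1,\dots,z_k$. Consecutive marks are joined by a path of length $2T_0$. In addition, $z_1$ is joined to $z_k$ by two paths of lengths $2T_0-i$ and $2T_0-s+i$. These $k+1$ paths are internally disjoint and have total length $D$.

When $k=1$, the pattern consists of two cycles through $z_1$. If also $r=3$, we identify their first edges, so that the maximum degree is three.

**Selection rule.** Find a subgraph of $G_1$ isomorphic to some $H_i$, and return its marks.

**Theorem 1.** *Let $3\le r=o(\log n/\log\log n)$, and suppose that*
$$\frac1r\Big(T-\frac{L}{2k+2}\Big)\to\infty .$$
*Then w.h.p. the selection rule returns a $k$-tuple that is discriminative at depth $T$. The rule reads only $G_1$ and runs in time $n^{2+o(1)}$.*

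The depth cannot be improved, even by a rule that also reads $G_2$.

**Theorem 2.**

*(a) If $r\ge3$ is fixed and $T\le L/(2k+2)+O(1)$, then with probability bounded away from zero no $k$-tuple is discriminative at depth $T$.*

*(b) If $r\to\infty$, $r=n^{o(1)}$ and $T\le L/(2k+2)-1$, then w.h.p. no $k$-tuple is discriminative at depth $T$.*

Applying these theorems along subsequences gives the sharp form of [7, Theorem 1].

**Corollary.** *For fixed $r\ge3$, a discriminative $k$-tuple exists w.h.p. if and only if*
$$T-\frac{\log_{r-1}n}{2k+2}\to\infty .$$
*For all $3\le r=o(\log n/\log\log n)$, the required depth is $(1+o(1))L/(2k+2)$.*

At this depth, the view has $n^{1/(2k+2)+o(1)}$ nodes. By Proposition 1, uniform sampling would need at least $n^{k/(k+1)-o(1)}$ tuples to find a discriminative one.

Some restriction on the degree in Theorem 1 is unavoidable.

**Theorem 3.** *Suppose that $r=n^{o(1)}$, that $\log r/\log\log n\to\infty$, and that the fractional part of $L$ tends to an irrational number. If $\epsilon>0$ is fixed and $T\le(\frac12-\epsilon)L$, then w.h.p. no $k$-tuple is discriminative at depth $T$.*

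For example, let $q\to\infty$ and let $n$ be an even integer nearest to $q^{\lfloor\log q\rfloor+\sqrt2}$.

**Limitations.** We do not determine the threshold for polylogarithmic degrees beyond Theorem 1. Our lower bounds concern single tuples, and do not apply to pooling over all tuples.

Theorem 2(a) also needs $k$ to be fixed. For fixed $r$, the short cycle counts converge to independent Poisson variables [2]. So with probability arbitrarily close to one, $G_1$ has more cycles of some bounded length than $G_2$. If $k\to\infty$, marking all nodes of these cycles is discriminative at depth one.

## 5 Related work

**Distinguishing random regular graphs.** Bollobás [3] distinguished all nodes by their distance profiles up to radius $(\frac12+\epsilon)L$. This approach underlies the results on distance encoding [8] and nested GNNs [16], and [7] derives its theorem from the latter. For fixed degree, Mossel and Sun [12] showed that the radius needed for reconstruction from full neighborhoods is $\frac12(L+\log_q\log n)+O(1)$.

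Isaev et al. [6] treat all degrees from a large constant to $n/2$. They prove that w.h.p. 1-WL separates all nodes within $2\operatorname{diam}(G)+3$ rounds, starting from any non-trivial coloring. These results apply to arbitrary roots or colorings and use depth at least $L/2$. We treat the best choice of marks, which is what allows a smaller depth.

**Selecting subgraphs.** Kong et al. [7] and Bevilacqua et al. [1] separate learned selection from random selection on specially constructed graphs. Our results separate optimal selection from random selection on almost all regular graphs of small degree.

**Techniques.** It is known that balls of radius somewhat below $L/4$ contain at most one cycle [4, 10]. The first step in proving Theorem 2 extends this fact to $k$ roots. We use McKay's enumeration formula [11] and the local lemma for random matchings [5, 9]. Merging common initial segments of walks is a case of Stallings folding [14]. The use of an irrational parameter to exclude borderline subgraphs in Theorem 3 follows Shelah and Spencer [13].

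## 6 Conclusions

On random regular graphs of small degree, a discriminative $k$-tuple is guaranteed from depth about $L/(2k+2)$, and not earlier. Random tuples need at least about $L/2$ layers. This measures the benefit of searching for marks and gives an exact trade-off between tuple order and depth.

# Appendix

## A Proof of theorems

### A.1 Counting subgraphs

In this subsection, $G$ is a uniform $r$-regular graph with $r=n^{o(1)}$. For a graph $H$ with $n_H$ nodes and $e_H$ edges, put
$$\phi(H)=q^{e_H}n^{n_H-e_H}.$$
Let $Y_H$ be the number of injective homomorphisms $H\to G$.

Call $H$ *thin* if it has at most $C\log n$ edges and is a subdivision of a multigraph with at most $C$ nodes and $C$ edges. Here $C$ is a constant that may depend on the fixed parameters. There are $(\log n)^{O(1)}$ thin graphs up to isomorphism, even with $k$ marks, and each has $(\log n)^{O(1)}$ automorphisms.

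We use the following case of McKay's formula [11]. Let $H$ be a graph on $[n]$ of maximum degree at most $r$, and let $0\le g_u\le r$ have even sum $M\ge n$. The number of graphs with degrees $(g_u)$ and no edge in $H$ is
$$\frac{(M-1)!!}{\prod_u g_u!}\exp\big(-\lambda-\lambda^2-\nu+O(r^4/M)\big),$$
where $\lambda=\sum_u g_u(g_u-1)/(2M)$ and $\nu=\sum_{uu'\in E(H)}g_ug_{u'}/M$.

Take $g_u=r-\deg_Hu$ and divide by the number of $r$-regular graphs. Uniformly for $e_H=O(\log n)$, this gives
$$\Pr(H\subseteq G)=\big(1+O(n^{-1+o(1)})\big)\,(rn)^{-e_H}\prod_u(r)_{\deg_Hu},\tag{1}$$
where $(r)_j$ is the falling factorial.

**Lemma 1.**

*(a) If $H$ has $O(\log n)$ edges and $O(1)$ components, then $\mathbb EY_H=O(\phi(H))$. If $H$ is thin with maximum degree at most $r$, then $\mathbb EY_H=\Theta(\phi(H))$.*

*(b) Let $\mathcal H$ be a family of thin graphs of maximum degree at most $r$, all with the same numbers of nodes and edges. Suppose that $\phi(J)\ge\Phi\ge1$ for every nonempty proper subgraph $J$ of a member. The number $X$ of subgraphs of $G$ isomorphic to a member satisfies*
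$$\operatorname{Var}X\le\mathbb EX+(\mathbb EX)^2\Big(n^{-1+o(1)}+\frac{(\log n)^{O(1)}}{\Phi}\Big).$$

*Proof.* (a) We have $(r)_j\le rq^{j-1}$, with equality for $j=1,2$. So (1) gives
$$\mathbb EY_H\le(1+o(1))(r/q)^{n_H-e_H}\phi(H),$$
and $n_H-e_H$ is at most the number of components. In a thin graph, $|n_H-e_H|$ and all degrees are bounded, and only $O(1)$ nodes have degree other than two. Only a constant factor is then lost in this estimate.

(b) Equal pairs of copies contribute at most $\mathbb EX$ to the variance. By (1), node-disjoint pairs contribute at most $n^{-1+o(1)}(\mathbb EX)^2$.

Any other pair $H,H'$ intersects in a nonempty proper subgraph $J$, and
$$\phi(H\cup H')=\phi(H)\phi(H')/\phi(J).$$
Let $J$ have $c$ tree components. Since $\phi$ is multiplicative over components, $\phi(J)\ge n^c$. Also $\phi(J)\ge\Phi$.

The graph $J$ has $O(1)$ other components. Delete from it the $O(1)$ nodes of the multigraphs underlying $H$ and $H'$. There remain $c+O(1)$ paths, each specified by the positions of its ends in $H$ and $H'$. So there are $(\log n)^{O(c+1)}$ ways to overlap. By (a), these pairs contribute at most
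$$(\mathbb EX)^2\Big(\frac{(\log n)^{O(1)}}\Phi+\sum_{c\ge1}\frac{(\log n)^{O(c+1)}}{n^c}\Big).\qquad\square$$

Let $X_\ell$ count the cycles of length $\ell$, where $3\le\ell\le2L$. By (1), $\mathbb EX_\ell=(1+o(1))q^\ell/(2\ell)$. Chebyshev's inequality and Lemma 1(b) with $\Phi=n$ give
$$\Pr\big(X_\ell<\tfrac12\mathbb EX_\ell\big)\le O(\ell q^{-\ell})+n^{-1+o(1)}.\tag{2}$$

### A.2 What an embedding sees

The statements in this subsection are deterministic and concern $r$-regular graphs on $n$ nodes.

Choose a breadth-first forest of the view, rooted at the distinct marks. Call the remaining edges of the view *extra*. An extra edge has one end at depth at most $T-1$ and the other at depth at most $T$. Together with the forest paths to its two ends, it therefore forms a link.

The *skeleton* is the union of the marks and these links. The rest of the view consists of pendant trees without marks, which no link can enter. Hence the skeleton is also the union of the marks and **all** links.

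**Lemma 2.** *The marked skeleton determines the view, and the view determines $f_T$. If $\psi:N_T(\mathbf v)\to G'$ is an injective homomorphism, then $f_T(G,\mathbf v)=f_T(G',\psi(\mathbf v))$.*

*Proof.* The view is recovered from the skeleton by growing trees until every node at distance less than $T$ from the marks has degree $r$.

A node at distance greater than $t$ from the marks has a color $c_t$ depending only on $r$ and $t$. An edge outside the view has both ends at distance at least $T$. During the first $T$ rounds, it therefore carries only these default colors. By induction on the round, the view determines the colors of its nodes. All other nodes have the default color.

Finally, nodes at distance less than $T$ already have degree $r$ in the view. So the image of $\psi$ is exactly the view of $\psi(\mathbf v)$. $\square$

Call a tuple *clean* if no node is the end of three distinct non-backtracking walks of length at most $T$ that start at marks.

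**Lemma 3.** *The embedding $f_T$ determines which marks coincide, whether the tuple is clean, and the number of oriented links of each length from $v_i$ to $v_j$.*

*Proof.* Let $A$ be the adjacency matrix. By induction, $c_T(u)$ determines $(A^a)_{uv_i}$ for all $a\le T$. Since
$$(A^{a+b})_{v_iv_j}=\sum_u(A^a)_{uv_i}(A^b)_{uv_j},$$
the embedding determines $(A^\ell)_{v_iv_j}$ for $0\le\ell\le2T$.

The matrices $A_\ell$ counting non-backtracking walks satisfy $A_0=I$, $A_1=A$, $A_2=A^2-rI$, and $A_{\ell+1}=AA_\ell-qA_{\ell-1}$ for $\ell\ge2$. Thus $A_\ell$ is a polynomial of degree $\ell$ in $A$, with coefficients depending only on $r$. All three claims follow. $\square$

The next lemma restricts the possible imitations of a pattern.

**Lemma 4.** *Suppose that the $k$ marks are distinct.*

*(a) The tuple is clean if and only if any two distinct oriented links with the same start have a common prefix shorter than half of each.*

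*(b) Suppose that the tuple is clean and has $m$ links. Its skeleton $U$ satisfies $e_U-n_U=m-k$. It is determined up to isomorphism by the ends and lengths of the links and the lengths of the common prefixes of the oriented links.*

*Proof.* (a) Work in the universal covering tree. The tuple fails to be clean exactly when three distinct lifts of marks lie within distance $T$ of one node. By the Helly property of subtrees, this happens exactly when three such lifts have pairwise distances at most $2T$.

Suppose that distinct oriented links of lengths $\ell,\ell'$ have a common prefix of length $j\ge\ell/2$. Lift them from a common start. Their ends are at distance $\ell+\ell'-2j\le2T$, which gives such a triple.

Conversely, given such a triple, take the member farthest from its median. The paths from it to the other two members project to distinct oriented links, which share at least half of each.

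(b) Write $P[0,j]$ for the prefix of $P$ of length $j$. Let $j\le|P|/2$ and $j'\le|P'|/2$, and suppose that $P[0,j]$ and $P'[0,j']$ are different walks with the same end. We claim that $P'=P^{-1}$ and $j=j'=|P|/2$.

Write the two prefixes as $\alpha\gamma$ and $\beta\gamma$, with $\gamma$ as long as possible. Then $W=\alpha\beta^{-1}$ is an oriented link. By symmetry, assume $|\alpha|\ge|\beta|$. The links $W$ and $P$ share the prefix $\alpha$, which is at least half of $W$. So $W=P$ by (a), and
$$|\alpha|+|\beta|=|P|\ge2j=2|\alpha|+2|\gamma| .$$
Hence $|\alpha|=|\beta|$ and $|\gamma|=0$. Applying (a) to $W^{-1}$ and $P'$ proves the claim.

Call a prefix of an oriented link a *head* if it is shorter than half of that link. By the claim, distinct heads end at distinct nodes, so the heads trace $k$ disjoint trees. By the claim and (a), the midpoints of the even links are distinct and lie outside these trees. Each even link thus adds one node and two edges.

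Each odd link adds its middle edge. This is not a tree edge, since the link would then backtrack. It is not the middle edge of another link, since its ends determine both heads.

It follows that $e_U-n_U=m-k$. The listed data determine the trees and the way they are joined. $\square$

We will also use the following observation.

**Extension.** Suppose that a subgraph $H$ contains the marks but misses an edge of some link. Follow the link from its first such edge until it first meets $H$ or a node already visited on this stretch. This gives a subgraph $H^+\supset H$ with at most $2T$ new edges and one fewer new node than new edges. Hence
$$\phi(H^+)\le\phi(H)\,q^{2T}/n.\tag{3}$$
If $H$ is thin, so is $H^+$, with a larger constant.

### A.3 Proof of Proposition 1

Two marks coincide with probability $O(1/n)$. An extra edge produces one of two structures:

- a path of length $\ell\le2T$ between two marks;
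- a cycle of length $\ell$ joined to a mark by a path of length $h\ge0$, where $\ell+2h\le2T$.

By Lemma 1(a), the probability of either is
$$O\Big(\sum_{\ell\le2T}\frac{nq^\ell}{n^2}+\sum_{\ell+2h\le2T}\frac{q^{\ell+h}}n\Big)=O(q^{2T}/n).$$
Otherwise the skeleton consists of $k$ isolated marks. The same bound holds for a random tuple of $G_2$, and Lemma 2 completes the proof. $\square$

### A.4 Proof of Theorem 1

By monotonicity we may assume $T=T_0$. The degree assumption gives $q=o(L)$, so $x/q\to\infty$ and $x=o(L)$. Put $p=q^D/n$. By the choice of $D$,
$$q^{-1}(q/x)^{1/2}<p\le(q/x)^{1/2}.$$
Consequently
$$p\to0,\qquad x\le s=o(L),\qquad sp\to\infty,\qquad T=(1+o(1))\frac L{2k+2}.\tag{4}$$

**Step 1: $G_1$ contains a pattern.** There are $\Theta(s)$ patterns, pairwise non-isomorphic as unmarked graphs. Each is thin, has maximum degree at most $r$, has $O(1)$ automorphisms, and satisfies $\phi(H_i)=\Theta(p)$. By Lemma 1(a), the expected total number of copies is $\Theta(sp)\to\infty$.

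A proper subgraph of $H_i$ has at most one cycle, and every cycle has length at least $2T-s\ge T$. So Lemma 1(b) applies with $\Phi=q^T=n^{\Omega(1)}$. By Chebyshev's inequality, a copy exists w.h.p.

To find one, try each $i$ and each image of $z_1$, and enumerate non-backtracking walks along the $k+1$ paths. For each such choice there are $O(q^D)=O(n)$ possibilities. The total time is $n^{2+o(1)}$.

**Step 2: the selected tuple is clean.** Let $\mathbf v$ be the tuple returned. If one of its links leaves the selected copy, then (3) gives a thin subgraph of $G_1$ with
$$\phi=O(pq^{2T}/n)\le n^{-1/2+o(1)}.$$
By Lemma 1(a) and a union bound over thin graphs, w.h.p. there is no such subgraph.

All links therefore lie in the copy. Each of its $k+1$ defining paths has length $2T-o(T)$, and any other non-backtracking walk of positive length between marks in the copy has length at least $4T-o(T)$. So the links are exactly the defining paths. Distinct oriented links share at most one initial edge, and $\mathbf v$ is clean by Lemma 4(a).

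**Step 3: $G_2$ has no imitation.** Condition on $G_1$ satisfying Steps 1 and 2. This fixes the index $i$. Suppose that $f_T(G_2,\mathbf w)=f_T(G_1,\mathbf v)$.

By Lemma 3, $\mathbf w$ is a clean tuple of distinct nodes. It has exactly $k+1$ links, with the same lengths and the same indices of end marks as those of $\mathbf v$. By Lemma 4(b), its skeleton $U$ satisfies $e_U-n_U=1$.

The links have total length $D$, so $e_U=D-t$ for some $t\ge0$. Thus $\phi(U)=pq^{-t}$. If two distinct oriented links have a common prefix of length $j$, then $j$ edges are counted at least twice in $D$. So every such prefix has length at most $t$.

By Lemma 4(b), there are at most $(t+1)^{(2k+2)^2}$ possible types of $U$ for each $t$. Since $G_2$ is independent of $G_1$, Lemma 1(a) bounds the probability that it contains any of them by
$$O\Big(p\sum_{t\ge0}(t+1)^{(2k+2)^2}2^{-t}\Big)=O(p)=o(1).\qquad\square$$

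### A.5 Proof of Theorem 2

Put $\Lambda=q^{2T(k+1)}/n$. Then $\Lambda=O(1)$ in case (a) and $\Lambda=o(1)$ in case (b). Call a graph *tame* if every component of the view of every $k$-tuple has at most one cycle.

**Step 1: obstructions to tameness.** Suppose that a component of a view has two cycles, and let it contain $j\le k$ distinct marks. Choose $j+1$ of its extra edges that connect its $j$ breadth-first trees. Add the forest paths from the roots to their $2j+2$ ends. The result is a connected graph $H$ with
$$e_H-n_H=1,\qquad e_H=2T(j+1)-t\quad\text{for some }t\ge0 .$$
Call any graph that can arise in this way an *obstruction*.

Each forest path has length between $T-1-t$ and $T$, and any two share at most $t$ edges. These lengths, the lengths of the common prefixes, and $O(1)$ choices of roots determine $H$. There are therefore $O((t+2)^{C})$ obstructions for each $t$, where $C=C(k)$. Hence
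$$\sum_{H\text{ obstruction}}\phi(H)=O(\Lambda).\tag{5}$$
In case (b), Lemma 1(a) now shows that both graphs are tame w.h.p.

**Step 2: tameness has positive probability in case (a).** Use the pairing model, which takes a uniform perfect matching on $rn$ half-edges, with $r$ at each node. Conditioned on being simple, the resulting graph is uniform.

We apply the following form of the local lemma [5, 9]. Let $B_i$ be the event that a uniform perfect matching contains a partial matching $M_i$. Write $i\sim j$ if $M_i\cup M_j$ is not a matching. If numbers $y_i\in[0,1)$ satisfy
$$\Pr(B_i)\le y_i\prod_{j\sim i}(1-y_j),$$
then no $B_i$ occurs with probability at least $\prod_i(1-y_i)$.

Fix $g\ge2$. Take all partial matchings that form an obstruction or a cycle of length at most $g$, including loops and double edges. A partial matching with $e=O(\log n)$ pairs occurs with probability $(1+o(1))(rn)^{-e}$. By (5) and the computation in Lemma 1(a),
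$$\mu=\sum_i\Pr(B_i)=O_g(1).$$

Each $M_i$ involves $O(\log n)$ nodes. By symmetry, the events involving a given node have total probability $O(\mu\log n/n)$. Conflicting matchings share a node, so $\sum_{j\sim i}\Pr(B_j)=o(1)$ uniformly in $i$.

We may thus take $y_i=2\Pr(B_i)$, and no $B_i$ occurs with probability at least $e^{-3\mu}$. This event implies simplicity. So in the uniform model, for large $n$,
$$\Pr(G\text{ is tame and has girth}>g)\ge\kappa_g>0.\tag{6}$$

**Step 3: a good event.** Consider the following properties.

1. Both graphs are tame, and $G_1$ has girth greater than $g$.
2. $G_2$ has at least $k$ cycles of every length in $(g,2L]$.
3. In $G_2$, we have $\sum_{3\le\ell\le2L}\ell X_\ell q^{-\ell}\le\log^2n$.

Property 3 holds w.h.p. by Markov's inequality. In case (b), take $g=2$. All three properties then hold w.h.p., by Step 1 and (2).

In case (a), use (2) to choose a constant $g$ for which property 2 fails with probability at most $\kappa_2/2$. By (6) and independence, all three hold with probability at least $\kappa_g\kappa_2/2-o(1)$.

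Assume these properties, and let $N$ be the view of any $k$-tuple of $G_1$. By Lemma 2, it suffices to construct an injective homomorphism $N\to G_2$.

**Step 4: components with a cycle.** There are at most $k$ such components. One with $j$ distinct marks has $j$ extra edges, so its cycle has length at most $2Tj\le2L$. By properties 1 and 2, we can map these cycles isomorphically to distinct cycles of $G_2$. Extend the map over the pendant trees, keeping it injective on the neighbors of each node.

Homomorphisms do not increase distances, so the image lies in the view of the images of the marks. Since $G_2$ is tame, each component of the image has at most one cycle. Different components therefore have disjoint images, and each image contains only its chosen cycle.

Within one component, local injectivity forces a path leaving the cycle to keep moving away from it, and forces distinct such paths to have distinct ends. So the map is injective.

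**Step 5: tree components.** Map each tree component independently at random. Send a root to a uniform node of $G_2$, and extend uniformly subject to local injectivity. Each node then has a uniform image, and each path maps to a uniform non-backtracking walk. Paths have length at most $k(2T+1)\le2L$, since the tree is covered by at most $k$ balls of radius $T$.

A closed non-backtracking walk of positive length contains a cycle as a consecutive subwalk. By property 3, the fraction of non-backtracking walks of length $1\le t\le2L$ that are closed is at most
$$\frac{\sum_{\ell\le t}t\cdot2\ell X_\ell\,q^{t-\ell}}{nrq^{t-1}}=O\Big(\frac{\log^3n}{n}\Big).$$
This bounds the probability that two given nodes of one tree collide. A tree node collides with a given node of another component with probability $1/n$.

Finally, $N$ has at most $3kq^T=O(n^{1/4})$ nodes. The expected number of collisions is $o(1)$, so an injective map exists. $\square$

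### A.6 Proof of Theorem 3

Fix an integer $K\ge(k+1)/(2\epsilon)$. Suppose that a view has at least $K$ extra edges. The marks and the links of $K$ of these edges form a thin graph with
$$\phi\le q^{2TK}n^{k-K}\le n^{-1}.$$
By Lemma 1(a), w.h.p. no view in $G_1$ has this many extra edges. All its skeletons then belong to a deterministic family $\mathcal S$ of $(\log n)^{O(1)}$ thin marked graphs, each the union of its marks and links.

Let $J$ be a nonempty connected subgraph of a member of $\mathcal S$, and put $j=e_J-n_J\in[-1,K]$. Then $J$ is thin and $\phi(J)=q^{e_J-jL}$. If $j\le0$, then $\phi(J)\ge q$. If $1\le j\le K$, the irrationality assumption keeps $jL$ bounded away from the integers. So for a constant $\delta>0$, every such $J$ satisfies
$$\phi(J)\ge q^\delta\quad\text{or}\quad\phi(J)\le q^{-\delta}.$$

Since $q^\delta$ exceeds every fixed power of $\log n$, w.h.p. $G_1$ contains no $J$ of the second kind. Its skeletons therefore lie in the subfamily $\mathcal S'$ of graphs all of whose nonempty subgraphs have $\phi\ge q^\delta$.

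Fix $H\in\mathcal S'$. By Lemma 1 and Chebyshev's inequality, $G_2$ satisfies $Y_H\ge\frac12\mathbb EY_H$ except with probability
$$(\log n)^{O(1)}q^{-\delta}+n^{-1+o(1)}.$$

Call an injective homomorphism $H\to G_2$ *bad* if the images of the marks have a link not contained in the image of $H$. A bad map extends to one of $(\log n)^{O(1)}$ graphs $H^+$ satisfying (3). The expected number of bad maps is thus at most $n^{-2\epsilon+o(1)}\mathbb EY_H$. By Markov's inequality, there are fewer than $\frac12\mathbb EY_H$ of them except with probability $n^{-2\epsilon+o(1)}$.

A union bound shows that w.h.p. every $H\in\mathcal S'$ has an injective homomorphism into $G_2$ that is not bad. The images of its marks then have skeleton exactly $H$. By Lemma 2, every $k$-tuple of $G_1$ has the same embedding as some $k$-tuple of $G_2$. $\square$
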